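\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Corl}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{remark}
\newtheorem*{Rem}{Remark}

\newcommand{\Sph}{\mathbb{S}^2}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\mean}{\mathfrak{M}}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\mi}{\mathrm{i}}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Sharp convergence rates and minimal architectures\\ for spherical implicit neural representations}
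\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spherical Implicit Neural Representations (SINRs) describe a field on the sphere by multiplying spherical harmonic filters. Li, Dong and Zhang proved that they converge when the filter degree $D$ and the depth $L$ both tend to infinity and the width is at least $2D+1$. We show that depth alone suffices: SINRs of degree one and width one are dense in $L^p$ for every $p<\infty$. In the uniform norm, the error at any fixed degree and width tends exactly to the error of best trigonometric approximation of degree $D$ on the equator. The least depth at which SINRs are universal is three. For all $D\ge1$, $L\ge3$, $1\le p\le\infty$ and $r>0$, the worst-case $L^p$ error on the unit Besov ball of smoothness $r$ has the exact order $D^{-r}(L+L^2/D)^{-\min(1/p,\,r/2)}$ once the width exceeds an explicit polynomial in $D$ and $L$. The lower bound holds at every width.
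\end{abstract}

\section{Introduction}
Geophysical fields live on the sphere and are observed at scattered locations. It is therefore attractive to store such a field as a neural network that can be evaluated at any point. In the latent assimilation method of Li, Dong and Zhang \cite{LDZ}, this network is a Spherical Implicit Neural Representation (SINR). Every assimilated state is an output of the network, so its approximation error limits the accuracy of the whole method.

A SINR has three hyperparameters: the degree $D$ of its filters, its depth $L$ and its width $h$. Write $\cS(D,L,h)$ for the set of scalar outputs (Definition \ref{def:sinr}) and
\begin{equation}
e_p(f;D,L,h)=\inf_{F\in\cS(D,L,h)}\|f-F\|_{L^p(\Sph)}.
\end{equation}
The convergence theorem of \cite{LDZ} states that, with $h\ge2D+1$,
\begin{equation}\label{eq:known}
\lim_{D,L\to\infty}e_2(f;D,L,h)=0\quad(f\in L^2),\qquad
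\lim_{D,L\to\infty}e_\infty(f;D,L,h)=0\quad(f\in C^\infty).
\end{equation}
Its proof sets all hidden weight matrices to zero, and the remaining linear model contains the spherical polynomials of degree $\min(D,L)$. The same proof gives the rate $\min(D,L)^{-r}$ for targets of smoothness $r$, covers all continuous targets, and for scalar outputs works with $h=1$. We regard these consequences as known. They leave open what the multiplications contribute, and whether both limits in \eqref{eq:known} are needed.

The difficulty is that each layer has its own filters. The filters of layer $l\ge1$ oscillate at a frequency that grows with $l$ and do not include the constants. Thus a layer cannot pass its input on unchanged, nor can all layers multiply by the same coordinate function. Moreover, all filters of an odd layer vanish on the equator.

This paper answers both questions. Either limit in \eqref{eq:known} suffices in $L^p$ for $p<\infty$, provided $D\ge1$ and $L\ge3$, whereas uniform convergence requires $D\to\infty$. For sufficiently wide networks we prove
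\begin{equation}\label{eq:intro-rate}
\sup_{\|f\|_{B^r_p}\le1}e_p(f;D,L,h)\asymp D^{-r}\left(L+\frac{L^2}{D}\right)^{-\min(1/p,\,r/2)},
\end{equation}
with constants depending only on $p$ and $r$. For example, on the unit ball of $H^1$ the $L^2$ error is of order $n^{-3/2}$ when $D=L=n$, where the earlier bound was $n^{-1}$. It is of order $L^{-1}$ when $D=1$, where convergence was not known.

\section{Related works and contributions}
\paragraph{Multiplicative networks}
SINRs are a spherical variant of the multiplicative filter networks of Fathony et al.\ \cite{MFN}. The fact that bandwidths add across the layers of such networks is exploited in \cite{BACON}. Ben-Shaul, Galanti and Dekel \cite{BGD} prove rates for networks in which hidden neurons are multiplied with one another. Their layers can copy their inputs, so their constructions do not transfer to SINRs.

\paragraph{Networks on the sphere}
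Spherical harmonics serve as positional encodings in \cite{Russwurm}, and Hanon et al.\ \cite{HNET} bound the bandwidth of such models from above in terms of the depth. Sharp approximation results on spheres have been obtained for linearized shallow networks \cite{LMX} and for networks of fixed depth with dyadic--triangular activations \cite{CYZ}. These works concern other architectures. For SINRs we know of no convergence result beyond \cite{LDZ}.

\paragraph{Classical tools}
Polynomials with a zero of high order are the incomplete polynomials of Lorentz \cite{Lorentz}, and our lower bound uses the principle that they are small on a whole interval around that zero. Our upper bound uses the majority amplification polynomial familiar from complexity theory, see \cite{BNRW}. The width-one construction starts from the fact that Tur\'an determinants of orthogonal polynomials have non-oscillating limits, see \cite{MNT}. It ends with a Hahn--Banach argument in the manner of Cybenko \cite{Cybenko}.

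\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\caption{Guarantees for SINRs with $D\ge1$. The first two rows assume $h\ge2D+1$.}
\label{tab:comparison}
\begin{tabular}{c|c|c}
\hline
 & from \cite{LDZ} & this paper\\
\hline
convergence in $L^p$, $p<\infty$ & if $D,L\to\infty$ & iff $L\ge3$ and $D+L\to\infty$\\
uniform convergence & if $D,L\to\infty$ & iff $L\ge3$ and $D\to\infty$\\
$D,h$ fixed, $L\to\infty$ & -- & exact limit of the error\\
upper rate & $\min(D,L)^{-r}$ & \eqref{eq:intro-rate}, for large $h$\\
matching lower rate & -- & \eqref{eq:intro-rate}, for all $h$\\
\hline
\end{tabular}
\end{table}

Our contributions, compared with \cite{LDZ} in Table \ref{tab:comparison}, are the following.
\begin{itemize}
\item \textbf{Sharp rates.} Theorem \ref{thm:rate} proves \eqref{eq:intro-rate} for all $D\ge1$ and $L\ge3$. For $p=\infty$ the only condition on the width is $Lh\ge D$.
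\item \textbf{Degree one and width one.} Theorem \ref{thm:width-one} finds the limit of $e_p(f;D,L,h)$ as $L\to\infty$ for every target, every $p$ and all fixed $D,h\ge1$.
\item \textbf{Necessary and sufficient conditions.} Under the width assumption of \cite{LDZ}, Corollary \ref{cor:classification} determines all sequences of architectures along which SINRs converge.
\end{itemize}

Section \ref{sec:sinr} recalls the architecture, and Section \ref{sec:algebra} studies the polynomials it represents. Section \ref{sec:rates} derives the rates, Section \ref{sec:narrow} treats width one, and Section \ref{sec:conclusion} lists what remains open.

\section{Spherical implicit neural representations}\label{sec:sinr}
For $(x,y,z)\in\Sph$ we write
\[
z=\cos\theta,\qquad w=x+\mi y=\me^{\mi\phi}\sin\theta,\qquad t=w\bar w=1-z^2 .
\]
The surface measure is $\mathrm{d}z\md\phi$, and $L^\infty(\Sph)$ is understood as $C(\Sph)$. Put $w^{[m]}=w^m$ for $m\ge0$ and $w^{[m]}=\bar w^{|m|}$ for $m<0$. Using $w\bar w=1-z^2$, every polynomial on $\Sph$ has a unique expansion
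\begin{equation}\label{eq:expansion}
F=\sum_{m\in\mZ}\sum_{j\ge0}c_{m,j}\,w^{[m]}z^j .
\end{equation}
We call $m$ the \emph{order} of a term. The space $\Pi_n$ of real spherical polynomials of degree at most $n$ consists of the real $F$ whose terms satisfy $|m|+j\le n$.

\subsection{Spherical filters}
Let $P_n$ be the Legendre polynomial and $G_{l,m}=P_{l+m}^{(m)}$ the $m$-th derivative of $P_{l+m}$. For fixed $m\ge0$, the $G_{l,m}$ are the orthogonal polynomials for the weight $(1-z^2)^m$. Hence $G_{l,m}$ has degree $l$, parity $(-1)^l$ and $l$ simple zeros in $(-1,1)$, none of which is a zero of $G_{l+1,m}$ \cite[Section 3.3]{Szego}. Up to nonzero factors, the real spherical harmonics $Y^{\pm m}_{m+l}$ are the real and imaginary parts of $w^mG_{l,m}(z)$.

\begin{Def}[spherical filters \cite{LDZ}]
The space of filters of degree $D$ in layer $l$ is
\[
V_l=\Span\left\{Y^m_{|m|+l}:|m|\le D\right\}=\Big\{\re\sum_{m=0}^Dc_mw^mG_{l,m}(z):c_m\in\mathbb C\Big\}.
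\]
\end{Def}

Filters of degree $D=0$ depend on $z$ only, so we assume $D\ge1$ throughout. By parity,
\begin{equation}
G_{l,m}(z)=z^{\,l\bmod2}\,q_{l,m}(t),\qquad \deg q_{l,m}=\lfloor l/2\rfloor .
\end{equation}

\begin{Lem}\label{lem:coprime}
The polynomial $q_{l,m}$ is coprime to each of $t$, $q_{l+1,m}$ and $q_{l,m+1}$.
\end{Lem}
\begin{proof}
The zeros of $G_{l,m}$ are simple, so the zeros of $q_{l,m}$ are the numbers $1-z_0^2$, where $z_0\in(-1,1)$ is a nonzero zero of $G_{l,m}$. This gives the first two claims. Differentiating $P_{n+1}'=zP_n'+(n+1)P_n$ a total of $m$ times, with $n=l+m$, gives
\[
G_{l,m+1}=zG_{l,m}'+(l+2m+1)G_{l,m}.
\]
Hence $G_{l,m+1}(z_0)=z_0G_{l,m}'(z_0)\ne0$.
\end{proof}

\subsection{The networks and their linear span}
\begin{Def}[SINRs \cite{LDZ}]\label{def:sinr}
The class $\cS(D,L,h)$ consists of the functions $F$ given by
\begin{equation}\label{eq:sinr}
\begin{aligned}
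\bm\gamma^{(0)}&=\bm g_0,\\
\bm\gamma^{(l)}&=\big(\bm W^{(l)}\bm\gamma^{(l-1)}+\bm b^{(l)}\big)\odot\bm g_l,\qquad l=1,\dots,L,\\
F&=\sum_{l=0}^L\big(\tilde{\bm W}^{(l)}\bm\gamma^{(l)}+\tilde b^{(l)}\big),
\end{aligned}
\end{equation}
where $\bm g_l\in(V_l)^h$, $\bm W^{(l)}\in\mR^{h\times h}$, $\bm b^{(l)}\in\mR^h$, $\tilde{\bm W}^{(l)}\in\mR^{1\times h}$, $\tilde b^{(l)}\in\mR$, and $\odot$ is the entrywise product.
\end{Def}

The class increases with each of $D$, $L$ and $h$. A \emph{chain} is a product $g_ag_{a+1}\cdots g_b$ with $g_l\in V_l$, and it \emph{occupies} the layers $a,\dots,b$. The product of two spaces of functions will mean the span of the products of their elements. Set
\begin{equation}
\Sigma(D,L)=\sum_{0\le a\le b\le L}V_aV_{a+1}\cdots V_b .
\end{equation}

\begin{Lem}\label{lem:span}
\begin{enumerate}[(i)]
\item $\cS(D,L,h)\subseteq\Sigma(D,L)$, with equality if $h\ge\dim\Sigma(D,L)$.
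\item A sum of chains in the layers $0,\dots,L$ belongs to $\cS(D,L,h)$ if each layer is occupied by at most $h$ of them.
\end{enumerate}
\end{Lem}
\begin{proof}
(i) Let $\Gamma_0=V_0$ and $\Gamma_l=(\Gamma_{l-1}+\mR)V_l$, so that $\Sigma(D,L)=\sum_l\Gamma_l$. The entries of $\bm\gamma^{(l)}$ lie in $\Gamma_l$, and $V_0$ contains the constants. This gives the inclusion. For $l\ge1$ the space $\Gamma_l$ has a basis of functions $(\gamma+b)g$ with $\gamma\in\Gamma_{l-1}$, $b\in\mR$, $g\in V_l$. If $h\ge\dim\Sigma(D,L)$, we can therefore arrange inductively that the entries of $\bm\gamma^{(l)}$ span $\Gamma_l$.

(ii) Give each chain its own neuron in each layer it occupies, and connect these neurons with weight $1$. Give the first one bias $1$, unless it lies in layer $0$, and the last one output weight $1$. Set all other weights and biases to zero.
\end{proof}

\section{Expansion and representability}\label{sec:algebra}
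We use the notation
\begin{equation}\label{eq:N}
N=\sum_{l=0}^L(D+l)=\frac{(2D+L)(L+1)}2,\qquad h_*=\big(2D(L+1)+1\big)(N+1).
\end{equation}

\subsection{Constraints on the outputs}
The inclusion $\cS(D,L,h)\subseteq\Pi_N$ is proved in \cite{LDZ}. The next proposition adds that terms of high order must vanish to high order on the equator.

\begin{Prop}[expansion at the equator]\label{prop:expansion}
Let $F\in\Sigma(D,L)$. If $c_{m,j}\ne0$ in \eqref{eq:expansion}, then
\begin{equation}\label{eq:outer}
|m|\le D\min(2j+1,L+1),\qquad |m|+j\le N .
\end{equation}
In particular, $F$ restricts on the equator to a trigonometric polynomial of degree at most $D$, and $\dim\Sigma(D,L)\le h_*$. If $L\le2$, then $F$ is orthogonal to $P_4(z)$.
\end{Prop}
\begin{proof}
A chain with $k\le L+1$ factors has degree at most $N$ and orders $|m|\le kD$. It occupies at least $\lfloor k/2\rfloor$ odd layers, each of which contributes a factor $z$. Its terms thus have $j\ge\lfloor k/2\rfloor$, that is, $k\le2j+1$. This proves \eqref{eq:outer}. If $L\le2$, a chain either occupies layer $1$, and is then odd in $z$, or belongs to $V_0$ or $V_2$. In each case it is orthogonal to $Y_4^0$.
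\end{proof}

\subsection{Trading depth for width}
\begin{Prop}[representability of $\Pi_n$]\label{prop:narrow}
If $L\ge3$ and $n\le\min(D,Lh/42)$, then $\Pi_n\subseteq\cS(D,L,h)$. In particular, $\Pi_n\subseteq\cS(n,3,14n)$ for $n\ge1$.
\end{Prop}
\begin{proof}
Let $0\le j\le n$ and $H=\re\sum_{m=0}^{n-j}c_mw^m$. We give three ways to build an element of $\Pi_n$ whose expansion \eqref{eq:expansion} is $z^jH$ plus terms with lower powers of $z$.

(a) If $j\le L$, one filter from $V_j$ will do.

(b) If $j=4$, nine chains in the layers $0,\dots,3$ will do. Indeed, $G_{2,0}$, $G_{2,1}$, $G_{3,0}$, $G_{3,1}$ are multiples of $3Z-1$, $5Z-1$, $z(5Z-3)$, $z(7Z-3)$, where $Z=z^2$. Multiplying complex filters of layers $1,2,3$ whose orders lie in $\{0,\pm1\}$ and sum to zero, we obtain $Z$ times each of
\[
(3Z-1)(5Z-3),\quad t(3Z-1)(7Z-3),\quad t(5Z-1)(5Z-3),\quad t(5Z-1)(7Z-3),
\]
where $t=1-Z$. Evaluation at $Z=1,\frac15,\frac37$ in turn shows that these are linearly independent. So they span the polynomials of degree at most $3$ in $Z$. Taking real parts, $z^4\in V_1V_2V_3$ already for filters of degree one. Those filter spaces have dimension three, so expanding in bases of layers $2$ and $3$ writes $z^4$ as a sum of nine chains. Multiply them by $H\in V_0$.

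(c) If $a<b\le L$ and $j=a+(a+1)+\dots+b+2d$ for an integer $d\ge0$, two chains in the layers $a,\dots,b$ will do. Take the real part of
\[
\Big(\sum_{m=0}^{n-j}c_m'w^{m+d}G_{a,m+d}\Big)\big(\bar w^dG_{a+1,d}\big)\prod_{l=a+2}^bG_{l,0}.
\]
Here $m+d\le n\le D$, and the $m$-th summand is $c_m'w^m$ times a real polynomial in $z$ of exact degree $j$. Thus the $c_m'$ can be chosen to match $H$. The identity $\re(AB)=\re A\re B-\im A\im B$ gives the two chains.

Any $F\in\Pi_n$ is obtained by using one of these constructions for each $j=n,n-1,\dots,0$ in turn. If $n\le L$, we use (a) throughout, and width one suffices by Lemma \ref{lem:span}(ii). Let $n>L$. Use (a) for $j\le3$ and (b) for $j=4$. Put
\[
B=\lfloor(L+1)/4\rfloor\ge L/6,\qquad s=\max(16,\lceil n/B\rceil).
\]
For $5\le j\le n$ let $\beta=\lfloor(j-5)/s\rfloor$, so that $\beta<B$ and $j\ge16\beta+5$. If $j$ is odd, use (c) on the layers $4\beta,4\beta+1$, whose indices sum to $8\beta+1$. If $j$ is even, use (c) on the layers $4\beta,\dots,4\beta+3$, whose indices sum to $16\beta+6$. Each $\beta$ serves at most $s$ values of $j$. Every layer is therefore occupied by at most $2s+10\le\max(42,12n/L+12)\le42n/L\le h$ chains.
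\end{proof}

\subsection{Representability by wide networks}
We now show that \eqref{eq:outer} describes $\Sigma(D,L)$ up to constant factors. In this subsection all spaces are complexified. Let $\cP_k$ be the space of polynomials in $t$ of degree at most $k$. If $A,B$ are coprime of degrees $a,b\ge1$, then
\begin{equation}\label{eq:bezout}
A\,\cP_{b-1}+B\,\cP_{a-1}=\cP_{a+b-1},
\end{equation}
because the sum is direct and the dimensions agree. Define
\[
U_l=\Span\{w^{[m]}q_{l,|m|}(t):|m|\le D\},\qquad
\cT(M,K)=\Span\{w^a\bar w^b:|a-b|\le M,\ a+b\le K\},
\]
so that $V_l=z^{\,l\bmod2}U_l$.

\begin{Lem}\label{lem:two-layers}
If $n\ge1$, $M\ge D+1$ and $K\ge M+2n-2$, then
\[
\cT(M,K)\,U_{2n}U_{2n+1}\supseteq\cT(M+2D-1,\,K+2D+4n).
\]
\end{Lem}
\begin{proof}
All the spaces are closed under conjugation, so we consider orders $m\ge0$ only. Let $l\in\{2n,2n+1\}$ and $X=\cT(M,K)U_l$. Every $q_{l,d}$ has degree $n$.

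\emph{Step 1: if $m\le M+D$, $b\ge n$ and $m+2b\le K+D+2n$, then $X$ contains $w^m$ times a polynomial in $t$ of exact degree $b$.}
Put $b'=b-n$, $a'=m+b'$ and $d=\min(a',D)$. Then $w^{a'-d}\bar w^{b'}\in\cT(M,K)$. Indeed, if $d=D$, its order is $m-D\in[-D,M]$ and its degree is $m+2b-2n-D\le K$. Otherwise it equals $\bar w^{b'}$ with $b'<D$. Its product with $w^dq_{l,d}\in U_l$ is $w^mt^{b-n}q_{l,d}$.

\emph{Step 2: if $m\le M+D-1$, then $w^m\cP_{2n-1}\subseteq X$.}
By assumption, $w^{[m']}\cP_{n-1}\subseteq\cT(M,K)$ for $|m'|\le M$. If $m\ge1$, put $d=\min(m,D)$. Both $m-d$ and $m-d+1$ lie in $[0,M]$, so by Lemma \ref{lem:coprime} and \eqref{eq:bezout},
\[
X\supseteq w^m\big(q_{l,d}\cP_{n-1}+q_{l,d-1}\cP_{n-1}\big)=w^m\cP_{2n-1}.
\]
If $m=0$, note that $K\ge2n$. So $\cT(M,K)$ contains $\cP_n$ and $\bar w\cP_{n-1}$, and $X\supseteq q_{l,0}\cP_n+tq_{l,1}\cP_{n-1}=\cP_{2n}$.

By induction on the degree in $t$, the two steps give
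\begin{equation}\label{eq:one-layer}
\cT(M,K)U_l\supseteq\cT(M',K'),\qquad M'=M+D-1,\quad K'=K+D+2n .
\end{equation}

\emph{Step 3.} Since $K'-M'\ge4n-1$, the pair $(M',K')$ satisfies the hypotheses again. Two applications of \eqref{eq:one-layer} prove the lemma for all orders except $m=M+2D-1=M'+D$. For this order, Step 1 applied to $(M',K')$ supplies all the required degrees $b\ge n$. For the lower degrees, observe that $\cT(M,K)U_{2n}$ contains $w^{M'}\cP_{2n-1}$ and $w^{M'+1}q_{2n,D}\cP_{n-1}$. Its product with $U_{2n+1}$ therefore contains
\[
w^m\big(q_{2n+1,D}\,\cP_{2n-1}+q_{2n+1,D-1}\,q_{2n,D}\,\cP_{n-1}\big)=w^m\cP_{3n-1},
\]
again by Lemma \ref{lem:coprime} and \eqref{eq:bezout}.
\end{proof}

\begin{Prop}[representability by wide SINRs]\label{prop:wide}
Let $L\ge3$, $h\ge h_*$, $J=\lfloor(L+1)/2\rfloor$ and $N_*=(2J-3)(D+J-1)$. A real spherical polynomial belongs to $\cS(D,L,h)$ if all its terms in \eqref{eq:expansion} satisfy
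\begin{equation}\label{eq:inner}
|m|\le D\min\big(\max(j,1),\,J-1\big),\qquad |m|+j\le N_* .
\end{equation}
\end{Prop}
\begin{proof}
By Lemma \ref{lem:span}(i) and Proposition \ref{prop:expansion}, it suffices to show that each such $w^{[m]}z^j$ lies in the complexification of $\Sigma(D,L)$. Put
\[
M_k=D+1+(k-1)(2D-1),\qquad K_k=D+1+2(k-1)(D+k).
\]
Since $U_0=U_1=\Span\{w^{[m]}:|m|\le D\}$, we have $U_0U_1\supseteq\cT(M_1,K_1)$. Since $K_k-M_k=(k-1)(2k+1)\ge2k-2$, Lemma \ref{lem:two-layers} with $n=k$ leads from $(M_k,K_k)$ to $(M_{k+1},K_{k+1})$. Hence
\begin{equation}\label{eq:prefix}
V_0V_1\cdots V_{2k-1}\supseteq z^k\,\cT(M_k,K_k),\qquad 1\le k\le J .
\end{equation}
Note that $kD\le M_k\le K_k$ and $K_k+k=(2k-1)(D+k)+1$.

If $j=0$, the term lies in $V_0$. Otherwise let $k\ge1$ be the largest integer not exceeding $\min(j,J)$ with $k\equiv j\pmod 2$. Then $w^{[m]}z^j=z^kw^{[m]}(1-t)^{(j-k)/2}$, so by \eqref{eq:prefix} we need $|m|\le M_k$ and $|m|+j-k\le K_k$. If $k=j$, both follow from $|m|\le Dj$. If $k<j$, then $k\ge J-1$, so $|m|\le D(J-1)\le M_k$ and $|m|+j\le N_*\le K_k+k$.
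\end{proof}

\section{Rates of convergence}\label{sec:rates}
Let $E_n(f)_p$ be the $L^p$ distance from $f$ to $\Pi_n$. We measure smoothness by the Besov norm
\begin{equation}
\|f\|_{B^r_p}=\|f\|_p+\big\|\big(2^{ir}E_{2^i}(f)_p\big)_{i\ge0}\big\|_{\ell^p}.
\end{equation}
For $p=2$ it is equivalent to the Sobolev norm of $H^r(\Sph)$, and for $p=\infty$ it defines the H\"older--Zygmund class. In this section $L\ge3$, and constants depend at most on $p$ and $r$. Put $\mu=\sqrt{DN}$. From $4D\le N\le(D+J)(2J+1)$ and $J\ge2$ we get
\begin{equation}\label{eq:sizes}
2D\le\mu\le N/2,\qquad N\le8N_*,\qquad \mu\le4D(J-1).
\end{equation}
The last bound uses $D+J\le3D(J-1)$ and $2J+1\le5(J-1)$.

A trigonometric polynomial $T$ of degree at most $n$, $n\ge1$, on $\mT=\mR/2\pi\mZ$ satisfies the inequalities of Bernstein and Nikol'skii \cite[Chapter 4]{DL},
\begin{equation}\label{eq:BN}
\|T'\|_\infty\le n\|T\|_\infty,\qquad \|T\|_\infty\le Cn^{1/p}\|T\|_{L^p(\mT)} .
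\end{equation}
We apply them along meridians. For $F\in\Pi_n$, the function
\[
F^\phi(\xi)=\cos\xi\cdot F(\cos\xi\cos\phi,\cos\xi\sin\phi,\sin\xi),\qquad\xi\in\mT,
\]
is a trigonometric polynomial of degree at most $n+1$. Since $|\cos\xi|^p\le|\cos\xi|$,
\begin{equation}\label{eq:meridian}
\int_0^{2\pi}\|F^\phi\|_{L^p(\mT)}^p\md\phi\le2\|F\|_p^p\qquad(p<\infty).
\end{equation}
Finally, for odd $\nu\ge1$, the formula $\rho_\nu(\sin\xi)=\big(\sin\nu\xi/(\nu\sin\xi)\big)^2$ defines a polynomial of degree $2\nu-2$ with
\begin{equation}\label{eq:fejer}
\rho_\nu(0)=1,\qquad 0\le\rho_\nu(z)\le\chi(\nu z)\quad(|z|\le1),\qquad\text{where }\chi(s)=\min(1,s^{-2}).
\end{equation}

\subsection{Upper bound}
A polynomial of degree larger than $D$ becomes representable after it is switched off in a thin band around the equator.

\begin{Lem}\label{lem:cutoff}
Let $D<n\le\mu/128$. There is a polynomial $R_n(z)$ such that $0\le R_n(z)\le C\chi(\mu^2z/n)$ on $[-1,1]$ and $(1-R_n)\Pi_n\subseteq\Sigma(D,L)$.
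\end{Lem}
\begin{proof}
Let $k=\lceil n/D\rceil\le2n/D$. Let $\nu$ be the largest odd integer not exceeding $\mu^2/(128n)$. This quotient is at least $\mu>1$, so $\nu\ge\mu^2/(384n)$. Define
\[
R_n=\sum_{i=k}^{2k}\binom{2k}{i}\rho_\nu^i(1-\rho_\nu)^{2k-i}.
\]
This is the probability that a binomial variable with mean $2k\rho_\nu$ is at least $k$. Markov's inequality gives $0\le R_n\le2\rho_\nu$, and \eqref{eq:fejer} gives the stated bound.

The polynomial $1-R_n$ is divisible by $(1-\rho_\nu)^{k}$, hence by $z^k$. So for $Q\in\Pi_n$, the terms of $(1-R_n)Q$ have $|m|\le n\le Dk\le Dj$. By \eqref{eq:sizes} they also have $|m|\le D(J-1)$ and
\[
|m|+j\le n+4k\nu\le\frac{\mu}{128}+\frac N{16}\le N_* .
\]
Proposition \ref{prop:wide} applies.
\end{proof}

\begin{Prop}[Jackson inequality for SINRs]\label{prop:jackson}
If $1\le p<\infty$, $h\ge h_*$ and $f\in L^p(\Sph)$, then
\begin{equation}\label{eq:jackson}
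e_p(f;D,L,h)^p\le C\sum_{i\ge0,\ 2^iD\le\mu}\Big(\frac{2^iD}{\mu}\Big)^2E_{2^iD}(f)_p^p .
\end{equation}
\end{Prop}
\begin{proof}
Put $n_i=2^iD$, and let $I\ge0$ be the least integer with $n_{I+1}>\mu/128$. Then $\mu/256<n_I\le\mu$, and Lemma \ref{lem:cutoff} applies to $n_1,\dots,n_I$. Let $F_i\in\Pi_{n_i}$ be a best approximation of $f$, and let $Q_i=F_i-F_{i-1}$, so that $\|Q_i\|_p\le2E_{n_{i-1}}(f)_p$. Proposition \ref{prop:wide} gives $\Pi_D\subseteq\Sigma(D,L)$. Hence
\[
F=F_0+\sum_{i=1}^I(1-R_{n_i})Q_i\in\Sigma(D,L)=\cS(D,L,h),
\]
and with $\lambda_i=\mu^2/n_i\ge2$,
\begin{equation}\label{eq:pointwise}
|f-F|\le|f-F_I|+C\sum_{i=1}^I|Q_i|\,\chi(\lambda_iz).
\end{equation}
The $\lambda_i$ form a geometric sequence, so $\sum_i\chi(\lambda_iz)|\lambda_iz|^{1/p}\le C$ for all $z$. H\"older's inequality with the weights $\chi(\lambda_iz)$ then gives, for $z\ne0$,
\[
\Big(\sum_i|Q_i|\,\chi(\lambda_iz)\Big)^p\le C\sum_i|Q_i|^p\,\tilde\chi(\lambda_iz),\qquad \tilde\chi(s)=\chi(s)|s|^{1/p-1}.
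\]
The function $\tilde\chi$ is integrable on $\mR$. For $|z|\le\frac12$, \eqref{eq:BN} and \eqref{eq:meridian} give $\int_0^{2\pi}|Q_i|^p\md\phi\le Cn_i\|Q_i\|_p^p$. For $|z|\ge\frac12$, we have $\tilde\chi(\lambda_iz)\le2/\lambda_i$. Therefore
\[
\int_{\Sph}|Q_i|^p\,\tilde\chi(\lambda_iz)\md z\md\phi\le C\frac{n_i}{\lambda_i}\|Q_i\|_p^p\le C\Big(\frac{n_{i-1}}\mu\Big)^2E_{n_{i-1}}(f)_p^p .
\]
The first term of \eqref{eq:pointwise} contributes $E_{n_I}(f)_p^p\le256^2(n_I/\mu)^2E_{n_I}(f)_p^p$.
\end{proof}

\subsection{Lower bound}
\begin{Prop}\label{prop:lower}
For an integer $m$ with $D<m\le\mu$, let $f_m=\rho_{2m+1}(z)\re w^m$. For all $1\le p\le\infty$ and $h\ge1$,
\[
\|f_m\|_{B^r_p}\le Cm^{r-1/p},\qquad e_p(f_m;D,L,h)\ge c\,(m/\mu^2)^{1/p}.
\]
\end{Prop}
\begin{proof}
We have $f_m\in\Pi_{5m}$, and $\|f_m\|_p\le Cm^{-1/p}$ by \eqref{eq:fejer}. This gives the first bound. Let $F\in\Sigma(D,L)$ have the expansion \eqref{eq:expansion}, and set
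\[
\begin{aligned}
A(\xi)&=\frac1\pi\int_0^{2\pi}f_m^\phi(\xi)\cos m\phi\md\phi=\cos^{m+1}\xi\;\rho_{2m+1}(\sin\xi),\\
B(\xi)&=\frac1\pi\int_0^{2\pi}F^\phi(\xi)\cos m\phi\md\phi=\cos^{m+1}\xi\sum_j(c_{m,j}+c_{-m,j})\sin^j\xi .
\end{aligned}
\]
By \eqref{eq:meridian}, or directly if $p=\infty$, $\|A-B\|_{L^p(\mT)}\le C\|f_m-F\|_p$. It thus suffices to bound $\|A-B\|_{L^p(\mT)}$ from below, and we may assume that it is at most $(m/\mu^2)^{1/p}$.

Since $\deg A\le6m$ and $A(0)=\|A\|_\infty=1$, \eqref{eq:BN} gives $A(\xi)\ge\frac12$ for $|\xi|\le1/(12m)$. By Proposition \ref{prop:expansion}, $\deg B\le2N$, and $B$ vanishes at $0$ to order at least $k=\lceil(m/D-1)/2\rceil$. Here $k\ge1$ and $m/D\le2k+1\le3k$. As $\deg(A-B)\le6N$, Nikol'skii's inequality gives
\[
\|B\|_\infty\le1+C(Nm/\mu^2)^{1/p}=1+C(m/D)^{1/p}\le C_1k .
\]
Let $\delta=c_0m/\mu^2$. For $|\xi|\le\delta$, Taylor's theorem, Bernstein's inequality and $k!\ge(k/\me)^k$ give
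\[
|B(\xi)|\le\frac{(2N\delta)^k}{k!}\,C_1k\le C_1k\,(6\me c_0)^k .
\]
Choose $c_0\le1/12$ so small that the right side is at most $\frac14$ for all $k\ge1$. Since $m\le\mu$, we have $\delta\le1/(12m)$. So $|A-B|\ge\frac14$ on $[-\delta,\delta]$, and $\|A-B\|_{L^p(\mT)}\ge\frac14(2\delta)^{1/p}$.
\end{proof}

\begin{Thm}[sharp convergence rate of SINRs]\label{thm:rate}
Let $1\le p\le\infty$ and $r>0$. There are $c,C>0$, depending only on $p$ and $r$, such that for all $D\ge1$ and $L\ge3$,
\[
c\,D^{-r}\Big(L+\frac{L^2}D\Big)^{-\min(\frac1p,\frac r2)}\le\sup_{\|f\|_{B^r_p}\le1}e_p(f;D,L,h)\le C\,D^{-r}\Big(L+\frac{L^2}D\Big)^{-\min(\frac1p,\frac r2)} .
\]
The lower bound holds for every $h\ge1$. The upper bound holds for $h\ge h_*$, with $h_*$ as in \eqref{eq:N}. For $p=\infty$ it holds whenever $Lh\ge D$.
\end{Thm}
\begin{proof}
Let $\psi(s)=s^{-r}(s/\mu)^{2/p}$. This is a power function, so
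\[
\Psi:=\max_{D\le s\le\mu}\psi(s)=\max\big(\psi(D),\psi(\mu)\big)=D^{-r}(N/D)^{-\min(1/p,\,r/2)} .
\]
Since $N/D=(L+1)(1+L/(2D))\asymp L+L^2/D$, we must show that the supremum is comparable to $\Psi$.

The class $\cS(D,L,h)$ is invariant under scalar multiplication. By Proposition \ref{prop:lower}, the supremum is therefore at least $c\psi(m)$ for $m=D+1$ and for $m=\lfloor\mu\rfloor$, both of which are admissible by \eqref{eq:sizes}. This proves the lower bound.

For $p<\infty$ and $n_i=2^iD$, the sum in \eqref{eq:jackson} equals $\sum_i\psi(n_i)^p\big(n_i^rE_{n_i}(f)_p\big)^p$. As $E_n(f)_p$ is nonincreasing in $n$, this is at most $C\Psi^p\|f\|_{B^r_p}^p$. For $p=\infty$ and $Lh\ge D$, Proposition \ref{prop:narrow} gives $e_\infty(f;D,L,h)\le E_{\lfloor D/42\rfloor}(f)_\infty\le CD^{-r}\|f\|_{B^r_\infty}$.
\end{proof}

\begin{Rem}
For $r\le2/p$ the rate is $\mu^{-r}$, so a wide SINR is as accurate as $\Pi_n$ with $n\approx\sqrt{DN}$. For $r>2/p$ the error is governed by the order $D+1$ in a band of width $1/N$ around the equator, and further smoothness does not improve the dependence on the depth.
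\end{Rem}

\section{Convergence at degree one and width one}\label{sec:narrow}
At width one we shall use each layer in only one chain, so a fixed target has to be built from chains that oscillate faster and faster. We first find combinations of chains that remain bounded near the poles and have nonzero averages. We then move their terms to disjoint layers. Until Theorem \ref{thm:width-one}, all filters have degree $D=1$.

\subsection{Filters of high layers}
For $l\ge1$ define
\[
\bm X_l=\sqrt{\frac{\pi l}2}\begin{pmatrix}P_l(\cos\theta)\\ l^{-1}\sin\theta\,P_l'(\cos\theta)\end{pmatrix},\qquad u_l=(\bm X_l)_1,\qquad v_l=(\bm X_{l+1})_2 .
\]
Then $u_l$, $v_l\cos\phi$, $v_l\sin\phi$ form a basis of $V_l$. In terms of Jacobi polynomials, $P_l=P_l^{(0,0)}$ and $P_l'=\frac{l+1}2P_{l-1}^{(1,1)}$. For $a\in\{0,1\}$ and $n\ge1$, \cite[Theorems 7.32.2 and 8.21.8]{Szego} state that
\[
\begin{aligned}
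|P_n^{(a,a)}(\cos\theta)|&\le Cn^{-1/2}(\theta+1/n)^{-a-1/2},\\
P_n^{(a,a)}(\cos\theta)&=\frac{(2/\sin\theta)^{a+1/2}}{\sqrt{\pi n}}\cos\Big(\big(n+a+\tfrac12\big)\theta-\frac{(2a+1)\pi}4\Big)+O(n^{-3/2}),
\end{aligned}
\]
the first for $0\le\theta\le\pi/2$ and the second for fixed $\theta\in(0,\pi)$. In the same ranges we obtain $|\bm X_l|\le C(\theta+1/l)^{-1/2}$ and
\begin{equation}\label{eq:darboux}
u_l=\frac{\cos\alpha_l}{\sqrt{\sin\theta}}+o(1),\qquad v_l=\frac{\sin(\alpha_l+\theta)}{\sqrt{\sin\theta}}+o(1),\qquad\alpha_l=\Big(l+\frac12\Big)\theta-\frac\pi4 .
\end{equation}

For a sequence $F=(F_l)_{l\ge1}$ of functions on the sphere, let $(\tau F)_l=F_{l+1}$ and $\Delta=\tau-1$. We write $F\in\cK^a$ if for every $j\ge0$ there is $C_j$ such that
\[
|\Delta^jF_l|\le C_j(\theta+1/l)^{a+j}\qquad\text{for all $l\ge1$ and all points with }\theta\le\pi/2 .
\]
The shift $\tau$ preserves $\cK^a$, and $\tau^d-1=(1+\dots+\tau^{d-1})\Delta$ maps $\cK^a$ into $\cK^{a+1}$. The Leibniz rule $\Delta^j(FG)=\sum_i\binom ji(\Delta^iF)(\tau^i\Delta^{j-i}G)$ gives $\cK^a\cK^b\subseteq\cK^{a+b}$.

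\begin{Lem}\label{lem:symbol}
The sequences $u$ and $v$ belong to $\cK^{-1/2}$.
\end{Lem}
\begin{proof}
The identities $(1-z^2)P_l'=(l+1)(zP_l-P_{l+1})$ and $P_{l+1}'=zP_l'+(l+1)P_l$ read
\[
\bm X_{l+1}=\bm R_l\bm X_l,\qquad
\bm R_l=\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix}
\begin{pmatrix}(1+1/l)^{1/2}&0\\0&(1+1/l)^{-1/2}\end{pmatrix}.
\]
We have $|\bm R_l-\bm I|\le C(\theta+1/l)$ and $|\Delta^j\bm R_l|\le C_jl^{-1-j}$ for $j\ge1$. So the entries of $\bm R-\bm I$ lie in $\cK^1$. Applying the Leibniz rule to $\Delta^{j+1}\bm X=\Delta^j\big((\bm R-\bm I)\bm X\big)$ gives $|\Delta^j\bm X_l|\le C_j(\theta+1/l)^{j-1/2}$ by induction on $j$.
\end{proof}

\subsection{Bounded combinations and their means}
\begin{Def}[words]
A \emph{word} of even length $k\ge2$ is a sequence of chains
\[
F_l=g^{(0)}_lg^{(1)}_{l+1}\cdots g^{(k-1)}_{l+k-1},
\]
where each $g^{(i)}$ is one of the sequences $u$, $v\cos\phi$, $v\sin\phi$, and not all of them are $u$. A function on $\Sph$ is \emph{attainable} if it is the pointwise \emph{mean} $\mean G=\lim_{n\to\infty}\frac1n\sum_{l=1}^nG_l$ of a sequence $G\in\cK^0$ that is a complex linear combination of words of a common length.
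\end{Def}

Means of words exist. A word vanishes at the poles, and at any other point \eqref{eq:darboux} gives
\begin{equation}\label{eq:word-asymptotics}
F_l=\sum_{|\sigma|\le k}a_\sigma\me^{\mi\sigma l\theta}+o(1),\qquad\mean F=\sum_{\sigma\theta\in2\pi\mZ}a_\sigma,
\end{equation}
with integers $\sigma$ and coefficients $a_\sigma$ independent of $l$. Real and imaginary parts of attainable functions are attainable by real combinations of words. Let $\zeta=z\me^{\mi\phi}$ away from the poles, and $\zeta=0$ at the poles.

\begin{Lem}\label{lem:attainable}
Let $a,b\ge0$ be integers. The function $\zeta^a\bar\zeta^b$ is attainable if $a+b\ge1$, and $z\sin\theta\,\zeta^{a+1}\bar\zeta^b$ is always attainable.
\end{Lem}
\begin{proof}
For $d=1,2$ put
\[
A^{(d)}_l=u_lv_{l+d}-v_lu_{l+d},\qquad B^{(d)}_l=u_lu_{l+d}+v_lv_{l+d}.
\]
By \eqref{eq:darboux} and the product formulas for sine and cosine, away from the poles
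\begin{equation}\label{eq:AB}
A^{(1)}_l\to z,\qquad A^{(2)}_l\to2z^2,\qquad B^{(d)}_l=\frac{\cos d\theta}{\sin\theta}+\sin\big(2\alpha_l+(d+1)\theta\big)+o(1).
\end{equation}
By Lemma \ref{lem:symbol}, $A^{(1)}=u\Delta v-v\Delta u\in\cK^0$. Thus $\me^{\pm\mi\phi}A^{(1)}$ are combinations of words of length two that lie in $\cK^0$ and converge pointwise to $\zeta$ and $\bar\zeta$. If $G\in\cK^0$ is a combination of words of length $k$, then $G\cdot\me^{\pm\mi\phi}\tau^kA^{(1)}\in\cK^0$ is a combination of words of length $k+2$, with mean $\zeta\,\mean G$ or $\bar\zeta\,\mean G$. It therefore remains to attain $z\sin\theta\,\zeta$.

Consider
\[
G_l=2B^{(1)}_lA^{(1)}_{l+2}-B^{(2)}_lA^{(2)}_{l+1}.
\]
Each of its terms has one factor from each of the layers $l,\dots,l+3$, and one or three of these factors are $v$. Inserting $\cos^2\phi+\sin^2\phi=1$ in the latter case, we see that $\me^{\mi\phi}G$ is a combination of words of length four. Next,
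\[
G=B^{(1)}\Big(2\tau\Delta A^{(1)}-\tau\big(A^{(2)}-2A^{(1)}\big)\Big)-\big(B^{(2)}-B^{(1)}\big)\,\tau A^{(2)} .
\]
Here $B^{(1)}\in\cK^{-1}$, $\Delta A^{(1)}\in\cK^1$, and
\[
A^{(2)}-2A^{(1)}=u\Delta^2v-v\Delta^2u\in\cK^1,\qquad B^{(2)}-B^{(1)}=u\,\tau\Delta u+v\,\tau\Delta v\in\cK^0 .
\]
In particular $A^{(2)}\in\cK^0$, and so $G\in\cK^0$. The oscillating term in \eqref{eq:AB} has mean zero for $0<\theta<\pi$. Hence
\[
\mean G=\frac{2z^2-2z^2\cos2\theta}{\sin\theta}=4z^2\sin\theta,
\]
and $\mean(\me^{\mi\phi}G)=4z\sin\theta\,\zeta$ on the whole sphere.
\end{proof}

\subsection{Separating the layers}
Call a finite sum of chains \emph{separated} if no layer is occupied twice.

\begin{Lem}\label{lem:separate}
Every real attainable function is the pointwise limit of a uniformly bounded sequence $(H_n)$, where $H_n$ is a separated sum that occupies only layers $l\ge n$.
\end{Lem}
\begin{proof}
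Let the function be $\mean G$, where $G=\sum_{i=1}^Ic_iF^{(i)}\in\cK^0$ with real $c_i$ and words $F^{(i)}$ of length $k$. We replace each word by an extrapolation from later layers:
\[
\tilde G_l=G_l-\sum_{i=1}^Ic_i\big((1-\tau^{k^i})^{k/2}F^{(i)}\big)_l
=\sum_{i=1}^I\sum_{j=1}^{k/2}(-1)^{j-1}\binom{k/2}{j}c_i\,F^{(i)}_{l+jk^i}.
\]
The offsets $jk^i$ are distinct multiples of $k$. So $\tilde G_l$ is a separated sum, and its layers lie in $[l,l+Q)$ with $Q=k^{I+1}$. Since $F^{(i)}\in\cK^{-k/2}$, the first expression shows that $\tilde G\in\cK^0$. Every chain with $k$ factors has parity $(-1)^{k/2}$ in $z$, so $\tilde G$ is uniformly bounded on the whole sphere. The mean is invariant under $\tau$, so $\mean\tilde G=\mean G$.

Let $H_n$ be the average of $\tilde G_l$ over
\[
\Lambda_n=\{n+(Qn+1)a+Qb:\ 0\le a<Q,\ 0\le b<n\}.
\]
Distinct pairs of integers $(a,b)$ give numbers at distance at least $Q$, so $H_n$ is separated. The average of $\me^{\mi l\omega}$ over $\Lambda_n$ is
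\[
\me^{\mi n\omega}\Big(\frac1Q\sum_{a=0}^{Q-1}\me^{\mi(Qn+1)a\omega}\Big)\Big(\frac1n\sum_{b=0}^{n-1}\me^{\mi Qb\omega}\Big).
\]
If $Q\omega\notin2\pi\mZ$, the last factor tends to zero. If $Q\omega\in2\pi\mZ$ but $\omega\notin2\pi\mZ$, the middle factor is zero. By \eqref{eq:word-asymptotics}, $H_n\to\mean\tilde G$ at every point.
\end{proof}

\begin{Prop}\label{prop:dictionary}
There are separated sums $\Phi_1,\Phi_2,\dots$, occupying pairwise disjoint sets of layers $l\ge1$, whose closed linear span in $C(\Sph)$ contains every continuous function that vanishes on the equator.
\end{Prop}
\begin{proof}
Take the sequences given by Lemma \ref{lem:separate} for the real and imaginary parts of the functions in Lemma \ref{lem:attainable}. Add the two sequences $P_{2n}(z)\in V_{2n}$ and $P_{2n+1}(z)\in V_{2n+1}$. Run through these countably many sequences, visiting each infinitely often. At each visit, select a member whose index $n$ exceeds all layers occupied so far. This produces $\Phi_1,\Phi_2,\dots$, and includes a subsequence of each of our sequences.

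Let $\eta$ be a finite signed Borel measure that annihilates every $\Phi_i$. By the Hahn--Banach and Riesz theorems, it suffices to show that $\eta$ is concentrated on the equator. By dominated convergence, $\eta$ annihilates the functions of Lemma \ref{lem:attainable}. Also $|P_l|\le1$, $P_l(z)\to0$ for $|z|<1$, and $P_l(\pm1)=(\pm1)^l$. So the sum and the difference of the masses of $\eta$ at the two poles vanish, and both masses are zero.

Let $\Omega_\pm=\{0<\pm z<1\}$. The function $\zeta$ vanishes outside $\Omega_+\cup\Omega_-$ and maps each $\Omega_\pm$ homeomorphically onto the punctured open unit disc. Let $\eta_\pm$ be the image of $\eta|_{\Omega_\pm}$. On $\Omega_\pm$ we have $z\sin\theta=\pm|\zeta|\sqrt{1-|\zeta|^2}$. Hence the measures
\[
\zeta\,(\eta_++\eta_-),\qquad\zeta|\zeta|\sqrt{1-|\zeta|^2}\,(\eta_+-\eta_-)
\]
annihilate all polynomials in $\zeta$ and $\bar\zeta$. By the Stone--Weierstrass theorem they are zero. The two densities have no zeros in the punctured open disc, so $\eta_+=\eta_-=0$.
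\end{proof}

\begin{Thm}[convergence by depth alone]\label{thm:width-one}
Fix any $D\ge1$ and $h\ge1$. For $1\le p<\infty$ and $f\in L^p(\Sph)$,
\[
\lim_{L\to\infty}e_p(f;D,L,h)=0 .
\]
For $f\in C(\Sph)$,
\[
\lim_{L\to\infty}e_\infty(f;D,L,h)=\min_{T}\max_{\phi}\big|f(\cos\phi,\sin\phi,0)-T(\phi)\big|,
\]
where $T$ ranges over the real trigonometric polynomials of degree at most $D$.
\end{Thm}
\begin{proof}
Let $f\in C(\Sph)$, and let $\varepsilon$ be the minimum on the right. Proposition \ref{prop:expansion} gives $e_\infty(f;D,L,h)\ge\varepsilon$ for all $L$. Choose a filter $g\in V_0$ of degree $D$ whose restriction to the equator is a minimizer, and put $s=\max(-\varepsilon,\min(\varepsilon,f-g))$. Then $\|s\|_\infty\le\varepsilon$, and $f-g-s$ vanishes on the equator. By Proposition \ref{prop:dictionary}, $f-g-s$ is a uniform limit of finite linear combinations $\Phi$ of the $\Phi_i$. By Lemma \ref{lem:span}(ii), each $g+\Phi$ lies in $\cS(D,L,1)$ for large $L$. This proves the second claim. The first follows because continuous functions vanishing on the equator are dense in $L^p$ for $p<\infty$.
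\end{proof}

\begin{Rem}
For $p<\infty$ only the output weights in this construction depend on $f$. The same hidden neurons therefore serve all components of a vector-valued target, and width one suffices for any number of outputs.
\end{Rem}

\begin{Corl}[convergent architectures]\label{cor:classification}
Let $(D_k,L_k,h_k)$ be a sequence with $D_k\ge1$ and $h_k\ge2D_k+1$.
\begin{enumerate}[(i)]
\item Let $1\le p<\infty$. Then $e_p(f;D_k,L_k,h_k)\to0$ for all $f\in L^p(\Sph)$ if and only if $L_k\ge3$ for all large $k$ and $D_k+L_k\to\infty$.
\item $e_\infty(f;D_k,L_k,h_k)\to0$ for all $f\in C(\Sph)$ if and only if $L_k\ge3$ for all large $k$ and $D_k\to\infty$.
\end{enumerate}
When convergence fails, it fails for a single spherical harmonic.
\end{Corl}
\begin{proof}
For $L\ge3$ and $h\ge2D+1$, monotonicity and Proposition \ref{prop:narrow} give
\[
e_p(f;D,L,h)\le\min\big(e_p(f;1,L,1),\,E_{\lfloor D/7\rfloor}(f)_p\big).
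\]
Together with Theorem \ref{thm:width-one}, this proves sufficiency.

For necessity we use Proposition \ref{prop:expansion}. By H\"older's inequality, a nonzero polynomial orthogonal to a set of functions has positive $L^p$ distance from it. If $L_k\le2$ along a subsequence, this applies to $P_4(z)$. If $D_k+L_k$ is bounded along a subsequence, it applies to $\re w^m$ for large $m$. If $D_k\le d$ along a subsequence, then $\re w^{d+1}$ is not approximated uniformly on the equator.
\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}
The multiplications in a SINR change both the conditions for convergence and its rate. Because of them, degree one and width one suffice in $L^p$ for $p<\infty$ as the depth grows, and depth three suffices in all the norms considered as the degree and width grow. The rate is limited by the equator, where the filters of all odd layers vanish. There, a SINR reproduces no longitudinal wave number above $D$, however deep or wide it is.

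Several questions remain. For $p<\infty$ our sharp upper bound uses the width $h_*$, which we do not claim is optimal, and Theorem \ref{thm:width-one} gives no rate. Without the assumption $h\ge2D+1$, our results still decide convergence except when $D\to\infty$ while $L\ge3$ and $h$ both stay bounded along a subsequence. Finally, we have not bounded the weights, and we make no claim that training finds the networks constructed here.

\end{document}
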